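\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\relu}[1]{[#1]_+}

\title{A Short Proof that Mild Over-parameterization Turns Non-global Minima of Shallow ReLU Networks into Saddle Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fitting a sum of $k$ orthonormal ReLU neurons by a sum of $n\le k$ ReLU neurons, under the squared loss with Gaussian inputs. Safran, Yehudai and Shamir proved that a non-global minimum whose neuron norms sum to at most $k$ becomes a saddle point when a suitable neuron is split in two. We give a short proof of their full statement, which uses neither a formula for the Hessian nor a description of the global minima. Pulling the two parts of a split neuron apart adds a thin tent to the network function along the neuron's kink. This can lower the loss whenever the student lies below the teacher on the kink on average, and one chain of inequalities finds such a kink. The same tools give short proofs of their results on the geometry around global minima, and improve the error term in their one-point convexity bound from $O(\epsilon^{2.5})$ to $O(\epsilon^3)$.
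\end{abstract}

\section{Introduction}

A few extra neurons can make a neural network much easier to train. A standard model of this effect has a student with weights $W=(\bw_1,\dots,\bw_n)$, a teacher with orthonormal weights $\bv_1,\dots,\bv_k\in\reals^d$, and the objective
\begin{equation}\label{eq:F}
F(W)=\tfrac12\,\E_{\bx\sim\mathcal N(0,I)}\big[R(\bx)^2\big],
\qquad
R(\bx)=\sum_{j=1}^n\relu{\inner{\bw_j,\bx}}-\sum_{l=1}^k\relu{\inner{\bv_l,\bx}} .
\end{equation}
For $n=k$ this objective can have non-global local minima, but gradient descent meets them far less often once one or two neurons are added \citep{SS}. \citet{SYS} gave an explanation: under a bound on the norms of the neurons, each such minimum becomes a saddle point after one of its neurons is split. Their proof goes through the block Hessian of $F$, written in terms of the angles between all pairs of neurons. That formula degenerates when two neurons are parallel, which is exactly what splitting produces. We therefore ask:
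\begin{quote}
\emph{Can the descent direction created by an extra neuron be seen directly from the function that the network computes?}
\end{quote}
We show that it can. Our contributions are the following:
\begin{itemize}
\item We prove the splitting theorem \citep[Thm.~8]{SYS}, which we take as the main theorem of that paper, at full strength (Thm.~\ref{thm:main}). The descent direction comes from the area of a triangle, and zero neurons are handled by one inequality. The only quoted result is the classical formula for the correlation of two ReLUs, and it is needed only for differentiability.
\item We reuse these tools for the results of \citep{SYS} on the landscape around global minima. Convexity, one-point strong convexity and the Polyak-{\L}ojasiewicz (PL) condition all fail there when $n>k$ (Thm.~\ref{thm:fail}), while one-point strong convexity holds in most directions (Thm.~\ref{thm:most}).
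\end{itemize}
Sec.~\ref{sec:prelim} fixes notation, Sec.~\ref{sec:nonglobal} treats non-global minima, and Sec.~\ref{sec:global} treats global minima. Appendices~\ref{app:smooth} and~\ref{app:main} contain the entire proof of the main theorem. Results of \citep{SYS} are numbered as in the arXiv version.

\subsection{Related Work}

\textbf{Splitting neurons.} The fact that splitting preserves critical points goes back to \citet{FA}. For smooth activations, the type of the new critical point is governed by a matrix attached to the split neuron \citep{FA,LWW,DLS}. For a ReLU population loss, this matrix is an integral of the residual over the kink. It appears as the ``face form'' of \citet[Sec.~3.1]{HPWL}, who work with uniform inputs on a box. Our Eq.~\eqref{eq:tent} is its Gaussian counterpart, and we do not claim that principle as new.

\textbf{Previous works on Eq.~\eqref{eq:F}.} The closest work is \citep{SYS}, which contains the only proof of Thm.~\ref{thm:main} that we know of. We keep three of its ideas: moving the two parts in opposite directions, averaging over the direction, and comparing student and teacher with the threshold $k-1$. \citet{AF} analyze the effect of extra neurons on symmetric families of minima. \citet{ZGBL} construct a non-orthogonal teacher whose non-global minima persist at every width $n\ge3$. Local strong convexity for $n=k$ was shown by \citet{Zhong}. For $n>k$, cubic growth of the loss was identified by \citet{ZGJ} in a closely related model; see also \citep{XD}.

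\textbf{Zero neurons.} \citet{HV} showed, for regularized positively homogeneous networks, that a local minimum with a zero unit is global. Lemma~\ref{lem:zero} adapts their argument to Eq.~\eqref{eq:F}.

\section{Preliminaries}\label{sec:prelim}

\textbf{Terminology and Notation.} We write $\relu{z}=\max\{0,z\}$ and $\bar\bw=\bw/\norm{\bw}$, and $\varphi$ is the standard normal density. The function $R$ is the \emph{residual}, and the hyperplane $\bw^\perp$ is the \emph{kink} of a neuron $\bw\ne0$. For $\alpha\in[0,1]$, the \emph{split} $W(\alpha,i)$ is the network of $n+1$ neurons obtained by replacing $\bw_i$ with $\alpha\bw_i$ and $(1-\alpha)\bw_i$. It has the same residual as $W$.

\textbf{Setting.} Throughout, $n\ge1$, $d\ge k\ge1$, and the teacher vectors are orthonormal. We use the letter $F$ at every width. The factor $\frac12$ in Eq.~\eqref{eq:F} matches the derivative formulas and constants of \citep{SYS}.

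\textbf{Basic Properties of the Objective Function.} We need the following regularity statement, whose $C^2$ part is \citep[Lemma~1]{SYS}. It holds because the only singularity at a pair of parallel neurons is that of $\bz\mapsto\norm{\bz}^3$ at the origin. The proof is in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
On the set where all neurons are non-zero, $F$ is twice continuously differentiable, its Hessian is locally Lipschitz, and
\begin{equation}\label{eq:grad}
\nabla_{\bw_i}F(W)=\E\big[R(\bx)\,\mathbf 1\{\inner{\bw_i,\bx}>0\}\,\bx\big].
\end{equation}
\end{lemma}

\section{Effects of an Extra Neuron on Non-global Minima}\label{sec:nonglobal}

\subsection{Splitting Creates a Saddle Point}

\begin{theorem}[{\citep[Thm.~8]{SYS}}]\label{thm:main}
Let $n\le k$, and let $W$ be a non-global local minimum of $F$ with $\sum_j\norm{\bw_j}\le k$. Then:
\begin{enumerate}
\item[(a)] $F$ is twice continuously differentiable near $W$.
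\item[(b)] There is an index $i$ such that $W(\alpha,i)$ is a saddle point for every $\alpha\in(0,1)$: it is critical, and its Hessian has both a negative and a positive eigenvalue.
\item[(c)] For $\alpha\in\{0,1\}$ and every $i$, the point $W(\alpha,i)$ is not a local minimum.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Parts (a) and (c) have a common cause: a point with positive loss and a zero neuron is never a local minimum.

For part (b), move the two parts of a split neuron by $t\bu$ and $-t\bu$, with $\bu$ in the kink. Wherever both parts are active, or both are inactive, the output does not change. In between it rises by a tent whose height and width are of order $t$. The tent's correlation with the residual is of order $t^2$, while its mean square is only of order $t^3$. So the change in the loss is determined by the residual on the kink. If the residual has negative mean there, some $\bu$ lowers the loss.

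Up to a constant factor, that mean is the total length of the student's vectors projected onto the kink, minus the same quantity for the teacher. The teacher keeps a length of at least $k-1$, whereas the student loses the whole of the split neuron. These two facts give a kink with negative mean, unless the student equals the teacher.

\subsection{Comparison with the Original Proof}

The proof in \citep{SYS} uses the Hessian formula of \citep{SS}, the classification of global minima, and seven lemmas. The table shows what replaces each part.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.18\textwidth}|p{0.43\textwidth}|p{0.28\textwidth}|}
\hline
Step & In \citep{SYS} & Here\\ \hline
Differentiability & Limits of Hessian blocks and four cases of difference quotients (Lemmas 1, 2) & $\norm{\bz}^3$ is $C^2$\\ \hline
Descent direction & Hessian of the split network, block by block, and a spectral average (Lemmas 12, 13 and the main proof) & Area of a tent and mean of $R$ on the kink\\ \hline
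Zero neurons & A lemma for the origin (Lemma 10), a reduction to smaller width, and a limit $\alpha\to0$ & One inequality\\ \hline
Equality case & Classification of global minima (Thm.~1, Lemma 3) & Rescaling one neuron\\ \hline
\end{tabular}
\end{center}

Our equality case also covers the sign patterns $\bw_i=\pm\bv_i$, which the original argument passes over. As in \citep{SYS}, the bound on the norms is a hypothesis. We do not show that every local minimum satisfies it.

\section{Effects of Extra Neurons on the Global Minima}\label{sec:global}

This section is not needed for Thm.~\ref{thm:main}. Its proofs are in Appendix~\ref{app:global}.

\begin{proposition}[{\citep[Thm.~1]{SYS}}]\label{prop:global}
If $n\ge k$ and $W$ is a global minimum, then $\{1,\dots,n\}$ has a partition $I_1,\dots,I_k$ such that the neurons in $I_l$ are non-negative multiples of $\bv_l$ and sum to $\bv_l$.
\end{proposition}

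\subsection{Convexity, One-Point Strong Convexity and the PL Condition}

\begin{theorem}[{\citep[Thms.~3--5]{SYS}}]\label{thm:fail}
Let $n>k$ and $d\ge2$, and let $W$ be a global minimum with no zero neuron.
\begin{enumerate}
\item[(a)] Every neighborhood of $W$ contains a point where $\nabla^2F$ has a negative eigenvalue.
\item[(b)] There is $\bg=(\bg_1,\dots,\bg_n)\neq0$, with $\bg_j\perp\bw_j$ for all $j$, such that along $W_t=W+t\bg$ the ratios
\[
\frac{\inner{\nabla F(W_t),t\bg}}{\norm{t\bg}^2},\qquad
\frac{\bg^\top\nabla^2F(W_t)\bg}{\norm{\bg}^2},\qquad
\frac{\norm{\nabla F(W_t)}^2}{F(W_t)}
\]
are all $O(|t|)$ as $t\to0$.
\end{enumerate}
\end{theorem}

The first two ratios rule out one-point strong convexity, in its gradient and Hessian forms, and the third rules out the PL condition. They do so even when each neuron may only move orthogonally to itself. We use the test points of \citep{SYS}, and evaluate them with the tent.

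\subsection{One-Point Strong Convexity in Most Directions}

\begin{theorem}\label{thm:most}
Let $n\ge k$, and let $W$ be a global minimum with $\mu=\min_j\norm{\bw_j}>0$. For $\bg=(\bg_1,\dots,\bg_n)$ put $\bG_l=\sum_{j\in I_l}\bg_j$, $\bG=\sum_l\bG_l$, and
\[
Q(\bg)=\frac14\Big(\norm{\bG}^2+\Big(1-\frac2\pi\Big)\sum_{l=1}^k\norm{\bG_l}^2\Big).
\]
Then $\bg^\top\nabla^2F(W)\bg\ge Q(\bg)$. If moreover $\norm{\bg_j}\le\epsilon\le\mu/2$ for all $j$, then
\[
\bg^\top\nabla^2F(W+\bg)\bg\ \ge\ Q(\bg)-C\epsilon^3,
\]
where $C$ is polynomial in $n$ and $1/\mu$ and does not depend on $d$.
\end{theorem}

For $n=k$, the first inequality gives $\nabla^2F(W)\succeq(\frac14-\frac1{2\pi})I$ and hence local strong convexity, which is \citep[Thm.~2]{SYS}. The second strengthens \citep[Thm.~6]{SYS}, which treats equal splits and orthogonal perturbations, with error $O(\epsilon^{2.5})$. The proof conditions on the signs of the input coordinates. The constant $1-\frac2\pi$ is the variance that each coordinate retains.

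\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Eq.~\eqref{eq:grad} follows from dominated convergence. For the regularity, expand $F$ as a linear combination of terms $f(\bw,\bv)=\E\big[\relu{\inner{\bw,\bx}}\relu{\inner{\bv,\bx}}\big]$. For non-zero vectors at angle $\theta$, the formula of \citet{CS} reads
\[
f(\bw,\bv)=\frac{\inner{\bw,\bv}}2+\frac{\norm{\bw}\norm{\bv}}{2\pi}\,(\sin\theta-\theta\cos\theta).
\]
The vector $\bz=\bar\bw-\bar\bv$ depends smoothly on $(\bw,\bv)$, and $\theta=2\arcsin(\norm{\bz}/2)$. Hence, for $\theta<\pi$, the function $\sin\theta-\theta\cos\theta=\theta^3/3-\cdots$ is an odd power series in $\norm{\bz}$ with no linear term. That is, it equals $\norm{\bz}^3q(\norm{\bz}^2)$ with $q$ analytic on $(-4,4)$. The function $\norm{\bz}^3$ is $C^2$, and its Hessian $3\norm{\bz}(I+\bar\bz\bar\bz^\top)$, equal to $0$ at the origin, is Lipschitz. This proves the claim where $\theta<\pi$. The identity $f(\bw,\bv)=f(\bw,-\bv)+\frac12\inner{\bw,\bv}$ extends it to $\theta=\pi$. \qed

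\section{Proofs from Sec.~\ref{sec:nonglobal}}\label{app:main}

At a local minimum, the derivative of $F$ under rescaling of a single neuron vanishes:
\begin{equation}\label{eq:scale}
\E\big[R(\bx)\relu{\inner{\bw_i,\bx}}\big]=0\qquad\text{for every }i.
\end{equation}
The next two lemmas hold at every width.

\begin{lemma}\label{lem:zero}
A local minimum with a zero neuron has zero loss.
\end{lemma}

\begin{proof}
Replacing the zero neuron by $t\bv_l$, with $t>0$, changes $F$ by $t\,\E\big[R(\bx)\relu{\inner{\bv_l,\bx}}\big]+t^2/4$. So this expectation is non-negative for every $l$. Together with Eq.~\eqref{eq:scale}, this gives
\[
2F(W)=\sum_j\E\big[R(\bx)\relu{\inner{\bw_j,\bx}}\big]-\sum_l\E\big[R(\bx)\relu{\inner{\bv_l,\bx}}\big]\le0.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:tent}
Let $\be$ be a unit vector, and let $P$ be the orthogonal projection onto $\be^\perp$. Suppose that $W$ has no zero neuron, that two of its neurons are $a\be$ and $b\be$ with $a,b>0$, and that
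\begin{equation}\label{eq:low}
\sum_j\norm{P\bw_j}<\sum_l\norm{P\bv_l}.
\end{equation}
Then $\nabla^2F(W)$ has a negative eigenvalue.
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:low} forces $d\ge2$. For a unit vector $\bu\perp\be$, let $W_t$ be obtained by moving the two neurons to $a\be+t\bu$ and $b\be-t\bu$. Write $\bx=s\be+\by$ with $\by=P\bx$, so that $s$ and $\by$ are independent, and put $h=t\inner{\bu,\by}$. The output of the student changes by
\[
D=\relu{as+h}+\relu{bs-h}-\relu{(a+b)s}.
\]
As a function of $s$, this is a tent: it vanishes outside the interval with endpoints $-h/a$ and $h/b$, and rises linearly from both endpoints to the height $|h|$ at $s=0$. With $c=1/a+1/b$, its area is $ch^2/2$.

On the support of the tent, $|s|\le c|h|$ and $0\le D\le|h|$. Since $R$ is Lipschitz with $R(0)=0$, and $\varphi$ is bounded and Lipschitz, we have there $(R(\bx)+D/2)\,\varphi(s)=R(\by)\varphi(0)+O\big(|h|(1+\norm{\by})\big)$, uniformly in $s,\by,t$. Therefore
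\begin{equation}\label{eq:tent}
F(W_t)-F(W)=\E_{\by}\int D\,\Big(R(\bx)+\frac D2\Big)\varphi(s)\,ds
=\frac{c\,\varphi(0)}2\,t^2\,\E\big[R(\by)\inner{\bu,\by}^2\big]+O(|t|^3).
\end{equation}

It remains to choose $\bu$ so that the last expectation is negative. For any vector $\bz$ we have $\E\relu{\inner{\bz,\by}}=\norm{P\bz}/\sqrt{2\pi}$, so Eq.~\eqref{eq:low} says that $\E R(\by)<0$. Now $R(\by)=\norm{\by}R(\bar\by)$, and $\norm{\by}$ is independent of $\bar\by$. Thus $\E R(\by)$ and $\E\big[R(\by)\norm{\by}^2\big]$ are both positive multiples of $\E R(\bar\by)$, and so both are negative. The second is the sum of $\E\big[R(\by)\inner{\bu,\by}^2\big]$ over an orthonormal basis of $\be^\perp$, so one of the basis vectors will do.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Since $W$ is not a global minimum, $F(W)>0$. By Lemma~\ref{lem:zero}, $W$ has no zero neuron, and Lemma~\ref{lem:smooth} gives (a). For $\alpha\in\{0,1\}$, the point $W(\alpha,i)$ has a zero neuron and positive loss, so Lemma~\ref{lem:zero} gives (c).

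For (b), we first show that $W$ satisfies Eq.~\eqref{eq:low} with $\be=\bar\bw_i$ for some $i$. Suppose not, and let $P_i$ be the projection onto $\bw_i^\perp$. Then, for every $i$,
\begin{equation}\label{eq:chain}
k-1\ \le\ \sum_l\norm{P_i\bv_l}^2\ \le\ \sum_l\norm{P_i\bv_l}\ \le\ \sum_{j\ne i}\norm{P_i\bw_j}\ \le\ \sum_{j\ne i}\norm{\bw_j},
\end{equation}
where the first step is Bessel's inequality $\sum_l\inner{\bar\bw_i,\bv_l}^2\le1$. The last sum is at most $k-\norm{\bw_i}$, so every neuron has norm at most $1$. But then the last sum is at most $n-1\le k-1$, and equality holds throughout.

It follows that $n=k$, and that each $\bw_j$ with $j\ne i$ is a unit vector orthogonal to $\bw_i$. Also, the $k$ numbers $\norm{P_i\bv_l}$ lie in $\{0,1\}$ and sum to $k-1$, so $\bw_i$ is a multiple of a teacher vector. After relabeling, $\bw_i=a_i\bv_i$ with $a_i\ne0$ for all $i$. Writing $x_j=\inner{\bv_j,\bx}$, we get $R=\sum_j(\relu{a_jx_j}-\relu{x_j})$. The terms with $j\ne i$ are independent of $x_i$, and have mean zero because $|a_j|=1$. So Eq.~\eqref{eq:scale} becomes $\frac12(a_i^2-\relu{a_i})=0$, which gives $a_i=1$ for all $i$. Then $F(W)=0$, a contradiction.

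Fix an index $i$ satisfying Eq.~\eqref{eq:low}, and let $\alpha\in(0,1)$. Splitting preserves the residual and the directions of the neurons, so $W(\alpha,i)$ is critical by Eq.~\eqref{eq:grad}. It also preserves Eq.~\eqref{eq:low}, so Lemma~\ref{lem:tent} gives a negative eigenvalue. Finally, the second derivative of $F$ under a common rescaling of all neurons is $\E\big[(\sum_j\relu{\inner{\bw_j,\bx}})^2\big]>0$, which gives a positive eigenvalue.
\end{proof}

\section{Proofs from Sec.~\ref{sec:global}}\label{app:global}

Extend the teacher vectors to an orthonormal basis $\bv_1,\dots,\bv_d$, and use it for coordinates. When $n\ge k$, a global minimum has zero loss, so its residual vanishes identically by continuity.

\subsection{Proof of Proposition~\ref{prop:global}}

The equations $R(-\bv_l)=0$, for $l\le d$, show that all coordinates of all neurons are non-negative. The equations $R(\bv_l)=0$ then show that the $l$-th coordinates sum to $1$ for $l\le k$, and to $0$ for $l>k$. Thus $\sum_j\norm{\bw_j}_1=k$. On the other hand, $\E R(\bx)=0$ gives $\sum_j\norm{\bw_j}=k$. So each neuron has equal $\ell_1$ and $\ell_2$ norms, and therefore at most one non-zero coordinate. \qed

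\subsection{Proof of Thm.~\ref{thm:fail}}

By Proposition~\ref{prop:global} and $n>k$, we may assume that two neurons are $a\bv_1$ and $b\bv_1$ with $a,b>0$.

(a) Replace them by $a\be$ and $b\be$, where $\be\ne\pm\bv_1$ is a unit vector arbitrarily close to $\bv_1$. The left side of Eq.~\eqref{eq:low} then falls short of the right side by $(a+b)\norm{P\bv_1}>0$, and Lemma~\ref{lem:tent} applies.

(b) Let $W_t=W+t\bg$ be the line from the proof of Lemma~\ref{lem:tent}, with $\be=\bv_1$ and any unit $\bu\perp\bv_1$. The residual at $W_t$ is the tent $D$. Since $\int D^2\,ds=c|h|^3/3$, and $\varphi(s)=\varphi(0)+O(|h|)$ on the support of $D$, we get $F(W_t)=\Theta(|t|^3)$. In particular $\bg^\top\nabla^2F(W)\bg=0$. The matrix $\nabla^2F(W)$ is positive semi-definite, so $\nabla^2F(W)\bg=0$. As the Hessian is locally Lipschitz, $\nabla^2F(W_t)\bg=O(|t|)$, and integration gives $\nabla F(W_t)=O(t^2)$. All three estimates follow. \qed

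\subsection{Proof of Thm.~\ref{thm:most}}

Put $\bz=\sum_{l\le k}\operatorname{sign}(x_l)\,\bG_l$. By dominated convergence, the residual at $W+t\bg$, divided by $t$, converges in $L^2$ as $t\to0$ to
\[
\sum_{l\le k}\mathbf 1\{x_l>0\}\inner{\bG_l,\bx}=\tfrac12\inner{\bG,\bx}+\tfrac12\inner{\bz,\bx}.
\]
The first term on the right is odd in $\bx$ and the second is even, so they are orthogonal. Hence
\[
\bg^\top\nabla^2F(W)\bg=\lim_{t\to0}\frac{2F(W+t\bg)}{t^2}=\tfrac14\norm{\bG}^2+\tfrac14\E\inner{\bz,\bx}^2 .
\]
Conditioned on the signs of all coordinates of $\bx$, the vector $\bz$ is fixed, and the coordinates are independent with variance $1-\frac2\pi$. A second moment is at least the variance, so
\[
\E\inner{\bz,\bx}^2\ \ge\ \Big(1-\frac2\pi\Big)\E\norm{\bz}^2=\Big(1-\frac2\pi\Big)\sum_l\norm{\bG_l}^2 .
\]
This proves the first inequality.

The second follows with $C=Ln^{3/2}$, where $L$ is a Lipschitz constant of $\nabla^2F$, in operator norm, on the segment from $W$ to $W+\bg$. To bound $L$, note that all neuron norms on this segment lie in $[\mu/2,3/2]$. By the last identity of Appendix~\ref{app:smooth}, it suffices to consider $f(\bw,\bv)$ at angles up to $\pi/2$, where the argument of $q$ lies in $[0,2]$. There $f$ is built by a fixed number of sums, products and compositions from inner products, the norms and normalizations of $\bw$ and $\bv$, and the functions $q$ and $\norm{\cdot}^3$. Each of these maps, along with its first two derivatives, is bounded and locally Lipschitz with constants polynomial in $1/\mu$ and independent of $d$. The same therefore holds for $f$, and $F$ has at most $(n+k)^2\le4n^2$ such terms. \qed

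\end{document}
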